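# Sharp Thresholds for the Algorithmic Stability of Heavy-Tailed SGD on Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-tailed stochastic gradient descent (SGD) on least squares is often modeled by an Ornstein–Uhlenbeck process with $\alpha$-stable noise. This model is known to be $O(1/n)$-stable for the surrogate loss $|\theta^\top x|^p$ with $1\le p<\alpha$. We determine how far the guarantee extends to other losses. Let $\kappa>1$ be the condition number of the data and put $\beta=\alpha\kappa/(\kappa-1)-p$. (i) The rate $1/n$ holds for all losses of growth order $p$ if and only if $\alpha>(p+1)(1-1/\kappa)$. (ii) Below this threshold, the worst-case uniform stability has exact order $n^{-\beta}$ and the worst-case expected generalization error has exact order $n^{-(1+\beta)/2}$. One continuous loss, smaller than the surrogate, attains both rates in the plane. The upper bounds have dimension-free constants. (iii) Multiplicative stability for all nonnegative losses, which is pure differential privacy at the given dataset, holds in an explicit window $\tau<\alpha<2$. It fails both for $\alpha<\tau$ and for Gaussian noise.

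## 1 Introduction

A basic question in learning theory is how well the training loss of an algorithm predicts its loss on fresh data. Given a loss $f$ and an i.i.d. sample $X=(x_1,\dots,x_n)$ from $P_X$, one compares
$$F(\theta)=\mathbb E_{x\sim P_X}f(\theta,x)\qquad\text{and}\qquad \hat F(\theta,X)=\frac1n\sum_{i=1}^n f(\theta,x_i)$$
at the output $\theta\in\mathbb R^d$. Since the iterates of SGD can develop power-law tails [7, 8], it is natural to ask how the difference depends on the tail index.

Raj, Barsbey, Gürbüzbalaban, Zhu and Şimşekli [1] studied this question through algorithmic stability [9, 10]. Their model of SGD on least squares is
$$\mathrm d\theta_t=-A_X\theta_t\,\mathrm dt+\mathrm dL^\alpha_t,\qquad A_X=\frac1n\sum_{i=1}^nx_ix_i^\top,\tag{1}$$
where $L^\alpha$ is a rotationally symmetric $\alpha$-stable process. For $\alpha<2$ the squared loss has infinite mean, so they used the surrogate $|\theta^\top x|^p$ with $1\le p<\alpha$. They obtained a stability bound of order $1/n$, in which $\alpha$ affects only the constant. That constant need not be monotone in $\alpha$, and its turning point depends on the scale of the data.

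Later work enlarged the class of losses and kept the rate. Wasserstein bounds cover Lipschitz losses, also for non-convex objectives and with momentum [2, 3]. Closest to our question, Şimşekli et al. [4] treat noisy SGD on dissipative objectives in a weighted total variation norm. They reach the rate $1/n$ for weights of growth order $p<\min\{1/2,\alpha-1\}$, and their privacy bound carries a factor $d^{(1+\alpha)/2}$. The Rényi privacy bounds of [5] assume bounded gradient sensitivity, which least squares does not have. These results do not say whether the rate $1/n$ holds for general losses that grow as fast as the surrogate of [1].

We settle this for the model (1), with matching upper and lower bounds.

- **A threshold for the rate.** Losses of growth order $p$ are all $O(1/n)$-stable exactly when $\alpha>(p+1)(1-1/\kappa)$. We find the exact rate at and below this threshold, which does not depend on the scale of the data or of the noise.
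- **The generalization error slows down too.** Its exact rate changes at the same threshold. The lower bound holds for every bounded data distribution that satisfies a mild nondegeneracy condition.
- **Time and step size matter.** Below the threshold, stability deteriorates exponentially until time of order $\log n$, although the objective is strongly convex. For the Euler scheme, the exponent of $n$ depends on the step size.
- **A window where heavy tails help.** If all nonnegative losses must be stable up to a factor $1+o(1)$, moderately heavy tails can succeed where Gaussian noise and heavier tails both fail.

We use several existing ideas. Conditioning on a subordinator is a standard way to study stable noise; see [13]. Our generalization upper bound uses the individual-sample form [15] of the mutual information method [14]. Lemma 8(a) is a variant of an estimate of Chen and Zhang [16]. It is known that stable densities can have direction-dependent tails [17], and that adding stable noise to a query can give pure privacy [6]. In (1), the data change the shape of the stable law, and our main task is to quantify this change. The proofs are in the Appendix.

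## 2 Notation and Background

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb E[Y;E]=\mathbb E[Y\mathbf 1_E]$. For orthonormal vectors $v,w$ we write $\theta_v=v^\top\theta$ and $A_{vw}=v^\top Aw$. Unless stated otherwise, $0\le p<\alpha<2$, $\kappa>1$, and the positive constants $c,C,N_0,t_0$ depend only on $(\alpha,p,\kappa)$.

**Stable subordinators.** Let $S$ be the $(\alpha/2)$-stable subordinator, independent of the data. For deterministic $\psi\ge0$,
$$\mathbb E\exp\Big(-\int\psi\,\mathrm dS\Big)=\exp\Big(-\int\psi(s)^{\alpha/2}\,\mathrm ds\Big).\tag{2}$$
Thus $\int\psi\,\mathrm dS$ has the law of $(\int\psi^{\alpha/2})^{2/\alpha}S_1$. The variable $S_1$ has finite negative moments of all orders, and $\mathbb P(S_1>y)\asymp1\wedge y^{-\alpha/2}$ [11].

**Ornstein–Uhlenbeck processes.** Start (1) at zero with a positive definite drift matrix $A$. Its law $\pi_{A,t}$ at time $t\in(0,\infty]$ has characteristic function [1, 12]
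$$u\mapsto\exp\Big(-\int_0^t\|e^{-sA}u\|^\alpha\,\mathrm ds\Big).\tag{3}$$
As in [1], the algorithm returns a sample from the stationary law $\pi_{A_X}=\pi_{A_X,\infty}$.

**Algorithmic stability and generalization.** All data points satisfy $\|x\|\le R$. We normalize the lower bound $\sigma_{\min}$ on the spectrum to be $1$, and put
$$N=n/R^2.$$
By scaling, the rates for general $\sigma_{\min}$ follow on taking $N=n\sigma_{\min}/R^2$, replacing $R^p$ by $R^p\sigma_{\min}^{-p/\alpha}$, and replacing $t$ by $\sigma_{\min}t$.

Let $\theta,\hat\theta$ be the outputs on datasets $X\cong\hat X$ that differ in one point. Define
$$\varepsilon_{\rm stab}(f)=\sup_{X\cong\hat X}\ \sup_{\|x\|\le R}\big|\mathbb Ef(\theta,x)-\mathbb Ef(\hat\theta,x)\big|,\qquad \varepsilon_{\rm gen}(f)=\mathbb E\big[F(\theta)-\hat F(\theta,X)\big].$$
The first supremum is over pairs for which $A_X$ and $A_{\hat X}$ have spectra in $[1,\kappa]$. A random sample may give a singular $A_X$, so in $\varepsilon_{\rm gen}$ the algorithm returns $0$ when $\lambda_{\min}(A_X)<1/2$.

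**Losses of growth order $p$.** Let $\mathcal F_p$ be the class of measurable $f$ such that, for each $x$,
$$|f(\theta,x)|\le\|M_x\theta\|^p\quad\text{for all }\theta,\text{ for some matrix }M_x\text{ with }\|M_x\|_F\le R.$$
It contains every loss dominated by $|\theta^\top x|^p$ or by $(R\|\theta\|/\sqrt d)^p$. The class $\mathcal F_0$ consists of all losses bounded by one. Restricting to nonnegative losses changes the worst-case errors by at most a factor of two.

## 3 Algorithmic Stability Beyond the Surrogate Loss

### 3.1 Warm-up: what the surrogate loss cannot see

The surrogate depends only on $\theta^\top x$. By (3), this is a symmetric stable variable with scale $(\int_0^\infty\|e^{-sA}x\|^\alpha\mathrm ds)^{1/\alpha}$. Since $\|e^{-sA}-e^{-s\hat A}\|\le se^{-s}\|A-\hat A\|$, for $\alpha\ge1$ replacing a point changes the scale by $O(R/N)$. This explains the rate in [1]. A loss that looks at two directions can also detect that the eigenvectors of $A$ have turned.

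The following heuristic, which the proofs do not use, predicts the size of this effect. Let $v,w$ be eigenvectors for the eigenvalues $\kappa$ and $1$. With probability about $e^{-\alpha\kappa s}$, a jump of size $e^{\kappa s}$ occurred about $s$ time units ago. Its $v$-component has now decayed to order one, while its $w$-component is still $u=e^{(\kappa-1)s}$. So, with probability about $u^{-\alpha\kappa/(\kappa-1)}$, the output lies in a strip of length $u$ and unit width along $w$.

Replacing a point turns this strip by an angle of order $1/n$. The turn is detectable once $u$ is of order $n$, where the loss can be as large as $n^p$. This suggests a contribution $n^{-\beta}$ to the stability, which exceeds $1/n$ when $\alpha<\alpha_\star$, where
$$\beta=\frac{\alpha\kappa}{\kappa-1}-p,\qquad \alpha_\star=(p+1)\Big(1-\frac1\kappa\Big).$$
In the plane, with a fixed orthonormal basis $v,w$, we detect the turn with
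$$f_\star(\theta,x)=|\theta^\top x|^p\,\big[\tanh(\theta_vx_v)\tanh(\theta_wx_w)\big]_+ .$$
This loss is continuous, does not depend on $n$, and satisfies $0\le f_\star\le|\theta^\top x|^p$.

### 3.2 Sharp rates for losses of growth order $p$

For $y\ge2$ define
$$r(y)=\frac1y\int_0^y(1\wedge u^{-\beta})\,\mathrm du\ \asymp\ \begin{cases}y^{-1},&\alpha>\alpha_\star,\\ y^{-1}\log y,&\alpha=\alpha_\star,\\ y^{-\beta},&\alpha<\alpha_\star.\end{cases}$$

**Theorem 1 (Uniform stability).** *Let $N\ge N_0$.*

*(i) In every dimension, $\varepsilon_{\rm stab}(f)\le CR^pr(N)$ for all $f\in\mathcal F_p$.*

*(ii) If $d=2$ and $R^2\ge2(1+\kappa)$, then $\varepsilon_{\rm stab}(f_\star)\ge cR^pr(N)$.*

The rate $1/n$ therefore holds on $\mathcal F_p$ for every fixed condition number if and only if $p\le\alpha-1$. The growth restriction that appears in [4] thus reflects a real obstruction. For $p=0$ and $\alpha\ge1$, part (i) gives total variation stability $CR^2/n$ with no further dependence on $d$.

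Poor uniform stability need not imply poor generalization, so we treat the latter separately.

**Theorem 2 (Generalization error).** *Let $N\ge\max\{N_0,\log^2(R^2)\}$, and consider distributions $P_X$ for which $H=\mathbb E\,xx^\top$ has spectrum in $[1,\kappa]$.*

*(i) In every dimension, $|\varepsilon_{\rm gen}(f)|\le CR^pN^{-1/2}r(\sqrt N)$ for all $f\in\mathcal F_p$.*

*(ii) If $R^2\ge1+\kappa$, there are $d$, $P_X$ and $f\in\mathcal F_p$, independent of $n$, with $\varepsilon_{\rm gen}(f)\ge cR^pN^{-1/2}r(\sqrt N)$. For $R^2=1+\kappa$, one can take $f_\star$ and the uniform distribution on the two points $(\sqrt\kappa,\pm1)$.*

*(iii) Fix any $P_X$ for which $H$ has unit eigenvectors $v,w$, with eigenvalues $\kappa$ and $1$, such that $\mathbb P(x_vx_w\ne0)>0$. Then some fixed $f\in\mathcal F_p$ satisfies*
$$\liminf_{n\to\infty}\frac{\varepsilon_{\rm gen}(f)}{n^{-1/2}r(\sqrt n)}>0 .$$

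The nondegeneracy condition in (iii) holds whenever $P_X$ has a density. The worst-case rates, in units of $R^p$, are as follows.

| | $\alpha>\alpha_\star$ | $\alpha=\alpha_\star$ | $p<\alpha<\alpha_\star$ |
|---|---|---|---|
| Uniform stability | $N^{-1}$ | $N^{-1}\log N$ | $N^{-\beta}$ |
| Generalization error | $N^{-1}$ | $N^{-1}\log N$ | $N^{-(1+\beta)/2}$ |

The last regime is nonempty as soon as $\kappa>p+1$. For example, $p=1$ and $\kappa=10$ give $\alpha_\star=1.8$, and at $\alpha=1.5$ the two rates are $N^{-2/3}$ and $N^{-5/6}$. If $p>1$ and $\kappa\ge(p+1)/(p-1)$, every $\alpha\in(p,2)$ is in the slow regime. With Gaussian noise, both errors are $O(R^p/N)$ (see Appendix B).

**Finite time and the Euler discretization.** Put
$$r_t(y)=\frac1y\int_0^{y\wedge e^{(\kappa-1)t}}(1\wedge u^{-\beta})\,\mathrm du .$$
The Euler scheme is $\theta_{k+1}=(I-\eta A_X)\theta_k+L^\alpha_{(k+1)\eta}-L^\alpha_{k\eta}$.

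**Theorem 3.** *(i) If the algorithm returns $\theta_t$ with $t\ge t_0$, both parts of Theorem 1 hold with $r_t$ in place of $r$.*

*(ii) Let $0<\eta<1/\kappa$, and let the algorithm return a stationary sample of the Euler scheme. Both parts of Theorem 1 hold, with constants also depending on $\eta$, after replacing $\kappa$ in $\beta$ and $\alpha_\star$ by*
$$\kappa_\eta=\frac{\log(1-\eta\kappa)}{\log(1-\eta)}>\kappa .$$

For $\alpha<\alpha_\star$ we have $r_t(N)\asymp\min\{e^{\kappa(\alpha_\star-\alpha)t}/N,\ N^{-\beta}\}$, so the slow rate is reached by time $\log N/(\kappa-1)$. As $\eta\uparrow1/\kappa$, the exponent $\beta$ of the Euler scheme tends to $\alpha-p$, however well conditioned the data are.

### 3.3 Stability for all losses at once

Without a growth condition, one can still ask for multiplicative stability. Given a dataset $X_n$ of size $n$, let $\varepsilon_n\in[0,\infty]$ be the least $\varepsilon$ such that
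$$e^{-\varepsilon}\,\mathbb Ef(\theta)\le\mathbb Ef(\hat\theta)\le e^{\varepsilon}\,\mathbb Ef(\theta)$$
for all neighbors of $X_n$ and all measurable $f\ge0$. This is the pure differential privacy parameter at $X_n$.

**Theorem 4.** *Fix $d$ and $R$, and let $0<\alpha\le2$. Suppose that $A_{X_n}\to H$, where $H$ has smallest eigenvalue $1$ and largest eigenvalue $\kappa>1$. Put*
$$\tau=\operatorname{tr}H-d,\qquad \zeta=\frac{\alpha-\tau}{\kappa-1}.$$

*(i) If $\tau<\alpha<2$, then $\varepsilon_n=n^{-(1\wedge\zeta)+o(1)}$. If also $\zeta>1$, then $\varepsilon_n\asymp1/n$.*

*(ii) If $\alpha<\tau$ or $\alpha=2$, then $\varepsilon_n=\infty$ for all large $n$.*

The convergence assumption holds almost surely for i.i.d. data. The window is nonempty only for nearly whitened data, with $\tau<2$. For such data the theorem gives a strong form of the non-monotonicity suggested in [1]. As $\alpha$ decreases from $2$, the parameter $\varepsilon_n$ passes from infinite to vanishing and back to infinite, and no rescaling of the noise changes this.

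## 4 Conclusion

The rate $1/n$ of [1] extends to all losses of the same growth exactly when $\alpha>(p+1)(1-1/\kappa)$. Below this threshold, old jumps reveal the eigenvectors of the empirical covariance precisely enough to slow both stability and generalization. Like the main theorems of [1], our results concern the model (1) with zero labels and isotropic noise. We have not optimized the constants in $\kappa$, and Theorem 4 leaves the case $\alpha=\tau<2$ open.

# Appendix

- Section A writes the output as a Gaussian mixture and estimates its conditional covariance.
- Sections B and C prove the upper and lower bounds in Theorems 1, 2 and 3(i).
- Section D treats the Euler scheme.
- Section E proves Theorem 4.

## A Characterizing the Conditional Covariance

For $t\in[2,\infty]$ and $\lambda>0$, define the random functions
$$g(\lambda)=2\int_0^te^{-2\lambda s}\,\mathrm dS_s,\qquad h=\sqrt g,\qquad\phi=\log h .$$
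By (2) and (3), $\pi_{A,t}$ is the mixture over $S$ of the Gaussian laws $\mathcal N(0,g(A))$. We use the same $S$ for all datasets. Since $g$ is a Laplace transform, $\phi$ is decreasing and convex.

For $0<a<b$ put $\gamma=\alpha b/(b-a)$ and
$$T=h(a),\qquad K=\frac{h(a)}{h(b)},\qquad D=\sup_{a\le\lambda<\lambda'\le b}\frac{g(\lambda)-g(\lambda')}{(\lambda'-\lambda)h(\lambda)h(\lambda')}.$$
Unless another interval is specified, $[a,b]=[1,\kappa]$, so that $\gamma-p=\beta$.

**Lemma 5.** *The following hold with constants that depend only on $\alpha,p,a,b$, locally uniformly in $(a,b)$.*

*(a) $K+D\le Ce^{(b-a)t}$, and $\mathbb E[T^p;K+D>u]\le C(1\wedge u^{p-\gamma})$ for $u>0$.*

*(b) $\mathbb P(S_1\ge1,\ T\ge u,\ K\ge u)\ge cu^{-\gamma}$ for $1\le u\le ce^{(b-a)t}$.*

*Proof.* (a) We first treat $K$. Clearly $K\le e^{(b-a)t}$ and $\mathbb ET^p\le C$, so we may take $u$ large. Define $s_0\ge1$ by $e^{2(b-a)s_0}=u^2/2$. The variables
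$$V=2\int_{s_0}^\infty e^{-2as}\,\mathrm dS_s,\qquad W=2\int_0^1e^{-2bs}\,\mathrm dS_s$$
are independent. Splitting the integral at $s_0$ gives $g(a)\le\frac{u^2}2g(b)+V$. On $\{K>u\}$ it follows that
$$u^2W\le u^2g(b)<g(a)\le2V .$$
The variable $V$ has the law of a constant times $e^{-2as_0}S_1$. Hence $\mathbb E[V^{p/2};V>y]\le Ce^{-\alpha as_0}y^{(p-\alpha)/2}$ for all $y>0$. Conditioning on $W$, we get
$$\mathbb E[T^p;K>u]\le Ce^{-\alpha as_0}u^{p-\alpha}\,\mathbb EW^{(p-\alpha)/2}\le Cu^{p-\gamma}.\tag{4}$$

To treat $D$, let $a'=a\sqrt{a/b}$, $b'=\sqrt{ab}$ and $K'=h(a')/h(b')$. The quotient defining $D$ equals $2\sinh(\phi(\lambda)-\phi(\lambda'))/(\lambda'-\lambda)$. By convexity,
$$D=\sup_{0<z\le b-a}\frac{2\sinh\delta_z}{z},\qquad\delta_z=\phi(a)-\phi(a+z).$$
For $z\ge b'-a$ the quotient is at most $K/(b'-a)$. For smaller $z$, convexity and $\sinh\delta\le\delta e^\delta$ give
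$$\frac{2\sinh\delta_z}z\le2\,\frac{\phi(a')-\phi(a)}{a-a'}\cdot\frac{h(a)}{h(b')}\le\frac{2K'}{a-a'}.$$
Thus $D\le C(K+K')$. Since $b'/a'=b/a$, the interval $[a',b']$ has the same exponent $\gamma$. Also $T\le h(a')$ and $b'-a'<b-a$. Applying (4) to both intervals proves (a).

(b) Let $1\le s\le t-1$ and $Y=S_{s+1}-S_s$. Let $W'$ be the integral defining $g(b)$ with $(s,s+1]$ removed. Then $W'\le2\int_0^\infty e^{-2bz}\mathrm dS_z$, so $\mathbb P(S_1\ge1,W'\le C)\ge c$ for a suitable $C$. As $Y$ is independent of $(S_1,W')$, the event
$$\{S_1\ge1,\ W'\le C,\ Y\ge e^{2bs}\}$$
has probability at least $ce^{-\alpha bs}$. On this event $g(a)\ge2e^{-2a(s+1)}Y$ and $g(b)\le(C+2)e^{-2bs}Y$. Both $T$ and $K$ are then at least $c_0e^{(b-a)s}$ for a constant $c_0>0$. Take the least $s\ge1$ with $c_0e^{(b-a)s}\ge u$. ∎

Take $[a,b]=[1,\kappa]$ and use $1\wedge(z/y)=y^{-1}\int_0^y\mathbf 1_{\{z>u\}}\mathrm du$. For $y$ and $t$ larger than suitable constants, Lemma 5 gives
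$$\mathbb E\Big[T^p\Big(1\wedge\frac{K+D}y\Big)\Big]\le Cr_t(y),\tag{5}$$
$$\mathbb E\Big[T^p\Big(1\wedge\frac Ky\Big);\ K\ge2,\ S_1\ge1\Big]\ge\frac cy\int_2^{y\wedge ce^{(\kappa-1)t}}u^{-\beta}\,\mathrm du\ge cr_t(y).\tag{6}$$
Multiplying $y$ by a constant changes $r_t(y)$ by at most a constant factor.

**Lemma 6.** *If $A,B$ are symmetric with spectra in $[a,b]$, then*
$$\operatorname{tr}\big(g(A)^{-1}g(B)\big)+\operatorname{tr}\big(g(B)^{-1}g(A)\big)-2d\le D^2\|A-B\|_F^2,$$
*and $\|g(A)-g(B)\|_F\le\sup_{[a,b]}|g'|\cdot\|A-B\|_F$.*

*Proof.* We use the standard expansion in two eigenbases. Let $(\lambda_i,e_i)$ and $(\lambda'_j,e'_j)$ be the eigenpairs of $A$ and $B$, and put $m_{ij}=(e_i^\top e'_j)^2$. For any function $\psi$,
$$\|\psi(A)-\psi(B)\|_F^2=\sum_{i,j}m_{ij}\big(\psi(\lambda_i)-\psi(\lambda_j')\big)^2 .$$
This gives the second claim. The left side of the first claim equals
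$$\sum_{i,j}m_{ij}\frac{(g(\lambda_i)-g(\lambda'_j))^2}{g(\lambda_i)g(\lambda'_j)}\le D^2\sum_{i,j}m_{ij}(\lambda_i-\lambda'_j)^2=D^2\|A-B\|_F^2.\qquad∎$$

## B Proofs of the Upper Bounds

For probability measures $P,Q$, the squared Hellinger distance $\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$ is at most $2\wedge\mathrm{KL}(P\|Q)$. By Cauchy–Schwarz,
$$|Pf-Qf|^2\le2\,(Pf^2+Qf^2)\,\big(2\wedge\mathrm{KL}(P\|Q)\big).\tag{7}$$
If $\theta$ is centered Gaussian with covariance at most $T^2I$, then $\mathbb E\|M_x\theta\|^4\le3(RT)^4$. Hence
$$\mathbb Ef(\theta,x)^2\le3(RT)^{2p}\qquad\text{for }f\in\mathcal F_p.\tag{8}$$

**Proof of the upper bounds in Theorems 1 and 3(i).** Neighbors satisfy $\|A_X-A_{\hat X}\|_F\le2/N$. The trace expression in Lemma 6 is twice the sum of the two KL divergences between $\mathcal N(0,g(A))$ and $\mathcal N(0,g(B))$. Given $S$, (7) and (8) therefore bound the difference of expected losses by $CR^pT^p(1\wedge D/N)$. Now apply (5). ∎

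**Proof of Theorem 2(i).** *Step 1: localization.* Let $\delta=1/\log N$. We have $\|xx^\top-H\|\le R^2$ and $\|\mathbb E(xx^\top-H)^2\|\le\kappa R^2$. Also $d\le\operatorname{tr}H\le R^2\le e^{\sqrt N}$. The matrix Bernstein inequality [18] gives
$$\mathbb P(\|A_X-H\|>\delta)\le2d\exp\Big(-\frac{N\delta^2}{2\kappa+2\delta/3}\Big)\le CN^{-2}.\tag{9}$$
Put $\tilde A=A_X$ if $\|A_X-H\|\le\delta$, and $\tilde A=H$ otherwise. For every dataset, the expected absolute loss is at most $CR^p$. Sampling from $\pi_{\tilde A}$ instead therefore changes $\varepsilon_{\rm gen}$ by at most $CR^pN^{-2}$, which is negligible. We make this replacement and take $[a,b]=[1-\delta,\kappa+\delta]$.

*Step 2: conditional mutual information.* Condition on $S$ throughout this step. Let $G=g(\tilde A)$ and $\bar G=\mathbb EG$, and let primes denote independent copies. We have
$$\mathbb E\|\tilde A-\tilde A'\|_F^2\le2\,\mathbb E\|\tilde A-H\|_F^2\le2R^4/n .$$
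By Lemma 6 and symmetry, $\mathbb E\operatorname{tr}(G^{-1}\bar G)=\mathbb E\operatorname{tr}(G^{-1}G')\le d+D^2R^4/n$. The arithmetic–geometric mean inequality and Jensen's inequality now give
$$I(\theta;X)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(0,G)\,\|\,\mathcal N(0,\bar G)\big)=\tfrac12\mathbb E\log\det(G^{-1}\bar G)\le\frac d2\log\Big(1+\frac{D^2R^4}{dn}\Big).$$
The right side increases with $d$, and $d\le R^2$. Since the $x_i$ are independent,
$$\frac1n\sum_iI(\theta;x_i)\le\frac{I(\theta;X)}n\le\frac1{2N}\log\Big(1+\frac{D^2}N\Big).$$
Apply (7) and (8) to the joint law of $(\theta,x_i)$ and the product of its marginals, and average over $i$. The conditional generalization error is at most
$$CR^pT^pN^{-1/2}\chi(D/\sqrt N)$$
in absolute value, where $\chi(z)=\sqrt{\log(1+z^2)}$.

*Step 3: averaging over $S$.* Let $y=\sqrt N$ and $\beta'=\alpha b/(b-a)-p$. Since $\chi'(z)\le C/(1\vee z)$, Lemma 5(a) gives
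$$\mathbb E[T^p\chi(D/y)]\le C\int_0^\infty\frac{1\wedge u^{-\beta'}}{y\vee u}\,\mathrm du\le\frac Cy\int_0^y(1\wedge u^{-\beta'})\,\mathrm du,$$
where we used $\beta'\ge\alpha-p>0$. Finally $\beta'\ge\beta-C/\log N$, so $u^{-\beta'}\le Cu^{-\beta}$ on $[1,y]$. The last expression is thus at most $Cr(y)$. ∎

For $\alpha=2$ we have $S_s=s$, so $T$ and $D$ are bounded. Both proofs then give $CR^p/N$.

## C Proofs of the Lower Bounds

**Lemma 7.** *Let $d=2$, let $A$ be positive definite, and let $\theta\sim\pi_{A,t}$. Let $\omega$ be an integrable function of $(|\theta_v|,|\theta_w|)$ with $\omega\ge|\theta_w|^p\tanh|\theta_v|\tanh|\theta_w|$. Then*
$$\Gamma:=-\operatorname{sgn}(A_{vw})\,\mathbb E[\omega\operatorname{sgn}(\theta_v\theta_w)]\ge0 .$$
*Suppose also that $\operatorname{tr}A=1+\kappa$, $\lambda_{\min}(A)\le1$, $A_{vv}\ge A_{ww}$ and $|A_{vw}|\ge1/y$. Then $\Gamma\ge cr_t(y)$ for $y\ge C$ and $t\ge t_0$.*

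*Proof.* The case $A_{vw}=0$ is trivial, so by reflection assume $A_{vw}<0$. Let $\lambda_-<\lambda_+$ be the eigenvalues, condition on $S$, and put $G=g(A)$. In the plane, $G$ is an affine function of $A$ with negative slope $(g(\lambda_+)-g(\lambda_-))/(\lambda_+-\lambda_-)$. The conditional correlation $\rho$ of $\theta_v$ and $\theta_w$ is therefore positive, and
$$\frac\rho{\sqrt{1-\rho^2}}=\frac{G_{vw}}{\sqrt{\det G}}=\frac{|A_{vw}|}{\lambda_+-\lambda_-}\Big(\frac{h(\lambda_-)}{h(\lambda_+)}-\frac{h(\lambda_+)}{h(\lambda_-)}\Big).\tag{10}$$
For $z_1z_2>0$, the conditional density at $(z_1,z_2)$ is at least that at $(z_1,-z_2)$. This proves $\Gamma\ge0$. It also allows us to restrict the expectation to $|\theta_v|\ge G_{vv}^{1/2}$ and $|\theta_w|\ge G_{ww}^{1/2}$.

Let $Q(\rho)=\mathbb P(Z_1\ge1,Z_2\ge1)$ for standard normals with correlation $\rho$. Plackett's identity [19] says that $Q'(\rho)$ is their joint density at $(1,1)$. This density is positive, and is at least $1/(2\pi e)$ for $\rho\ge0$. Thus $Q(\rho)-Q(-\rho)\ge c\rho$, and
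$$\mathbb E[\omega\operatorname{sgn}(\theta_v\theta_w)\mid S]\ge c\rho\,G_{ww}^{p/2}\tanh^2\big(h(\lambda_+)\big).$$

Under the additional hypotheses, $\lambda_-\le1$ and $\kappa\le\lambda_+\le1+\kappa$. Since $G_{ww}\ge G_{vv}$, we have $G_{ww}\ge\frac12\operatorname{tr}G\ge T^2/2$. If $S_1\ge1$, then $h(\lambda_+)\ge c$. If $K\ge2$, then (10) gives $\rho\ge c(1\wedge K/y)$. Now apply (6). ∎

We will use the identity
$$f_\star(\theta,x)=\tfrac12\,\omega_x(\theta)\big(1+\operatorname{sgn}(x_vx_w\theta_v\theta_w)\big),\tag{11}$$
where $\omega_x=(|\theta_vx_v|+|\theta_wx_w|)^p\tanh|\theta_vx_v|\tanh|\theta_wx_w|$. When $|x_v|,|x_w|\ge1$, Lemma 7 applies to the weight $\omega_x/|x_w|^p$.

**Proof of the lower bounds in Theorems 1 and 3(i).** Let $k$ be the least odd integer with $k\ge(1+\kappa)N$. Then $k\le n/2+2\le n$. Choose $z_1\ge z_2>0$ with
$$z_1^2+z_2^2=\frac{(1+\kappa)n}k\le R^2,\qquad z_1z_2=n\sqrt{\frac\kappa{k^2-1}} .$$
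This is possible for large $k$ because $2\sqrt\kappa<1+\kappa$.

Let $X$ consist of $(k+1)/2$ copies of $(z_1,z_2)$, $(k-1)/2$ copies of $(z_1,-z_2)$, and $n-k$ zeros. Obtain $\hat X$ by changing one $(z_1,z_2)$ into $(z_1,-z_2)$. The two drift matrices are
$$\frac1n\begin{pmatrix}kz_1^2&\pm z_1z_2\\ \pm z_1z_2&kz_2^2\end{pmatrix}.$$
Both have trace $1+\kappa$ and determinant $\kappa$, hence spectrum $\{1,\kappa\}$. Their off-diagonal entries have modulus at least $1/k$, and $\hat\theta$ has the law of $(\theta_v,-\theta_w)$. At the test point $x=(R,R)/\sqrt2$, (11) and Lemma 7 give
$$\mathbb Ef_\star(\hat\theta,x)-\mathbb Ef_\star(\theta,x)=-\mathbb E[\omega_x\operatorname{sgn}(\theta_v\theta_w)]\ge cR^pr_t(k)\ge cR^pr_t(N).\qquad∎$$

**Proof of Theorem 2(ii).** Let $m=\lfloor R^2/(1+\kappa)\rfloor$, so that $m\asymp R^2$ and $n/m\asymp N$. Take an orthonormal basis $v_1,w_1,\dots,v_m,w_m$ of $\mathbb R^{2m}$. Draw an index $j$ and a sign $\xi$ uniformly and independently, and set
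$$x=\sqrt m\,(\sqrt\kappa\,v_j+\xi w_j),\qquad f(\theta,x)=\xi\,m^{p/2}|\theta_{w_j}|^p\operatorname{sgn}(\theta_{v_j}\theta_{w_j}).$$
Put $f=0$ at all other $x$. Then $H$ has spectrum $\{1,\kappa\}$, $f\in\mathcal F_p$, and $F\equiv0$.

Let $n_j$ be the number of sample points with index $j$, and let $s_j$ be the sum of their signs. Then
$$\varepsilon_{\rm gen}(f)=\frac{m^{p/2}}n\sum_{j=1}^m\mathbb E\big[-s_j|\theta_{w_j}|^p\operatorname{sgn}(\theta_{v_j}\theta_{w_j})\big].\tag{12}$$
Datasets on which the algorithm returns $0$ contribute nothing. On the others, $A_X$ is block diagonal with blocks
$$A_j=\frac{mn_j}n\begin{pmatrix}\kappa&\sqrt\kappa\,s_j/n_j\\ \sqrt\kappa\,s_j/n_j&1\end{pmatrix}.$$
By (3), the $j$th block of $\theta$ has law $\pi_{A_j}$. By Lemma 7, each term in (12) has nonnegative conditional expectation given $X$.

Since $\mathbb Es_j^2=n/m$ and $\mathbb Es_j^4\le4(n/m)^2$, the Paley–Zygmund inequality gives $\mathbb P(s_j^2\ge n/(2m))\ge1/16$. By (9), with probability at least $1/32$ this event occurs together with $\|A_X-H\|\le1/2$. Then $mn_j/n\in[1/2,3/2]$ and $|s_j|/n_j\ge c/\sqrt N$.

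By (3), multiplying the drift by $z>0$ multiplies a stationary sample by $z^{-1/\alpha}$. We may therefore apply Lemma 7 to $A_j$ without its scalar factor, and obtain
$$\varepsilon_{\rm gen}(f)\ge c\,\frac{m^{p/2}}n\,m\sqrt{n/m}\;r(\sqrt N)\ge cR^pN^{-1/2}r(\sqrt N).$$

When $m=1$, the scalar factor equals one and $\omega_x$ does not depend on $\xi$. The first term in (11) then has zero generalization error, and the same argument applies to the second. This proves the claim for $f_\star$. ∎

**Proof of Theorem 2(iii).** Here constants may also depend on $P_X$ and $R$, and $n$ is large. Take
$$f(\theta,x)=R^{p-2}x_vx_w|\theta_w|^p\operatorname{sgn}(\theta_v\theta_w).$$
Then $f\in\mathcal F_p$, and $F\equiv0$ because $H_{vw}=0$. Write $\Delta=A_X-H$, $G=g(A_X)$, $U=h(\kappa)$ and $\rho=G_{vw}/\sqrt{G_{vv}G_{ww}}$. Given $X$ and $S$, and provided $\lambda_{\min}(A_X)\ge1/2$, the generalization error is
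$$-R^{p-2}\Delta_{vw}\,G_{ww}^{p/2}\,\Psi(\rho),\qquad \Psi(\rho)=\mathbb E\Big[|Z|^p\operatorname{erf}\Big(\frac{\rho|Z|}{\sqrt{2(1-\rho^2)}}\Big)\Big],\tag{13}$$
where $Z$ is standard normal. The function $\Psi$ is odd, and $\Psi(\rho)\asymp\rho$ on $[0,1)$.

*Step 1: localization.* Let $\delta=n^{-1/2}\log n$ and $\Lambda=-\phi'(1/2)$. By convexity, $|\phi'|\le\Lambda$ on $[1/2,\infty)$ and $\Lambda\le4\log(h(1/4)/h(1/2))$. Lemma 5(a) on $[1/4,1/2]$ and Hoeffding's inequality give
$$\mathbb E[h(1/4)^p;\Lambda>\log^2n]+\mathbb P(\|\Delta\|_F>\delta)\le Ce^{-c\log^2n}.$$
At a cost of $O(n^{-2})$, both in $\varepsilon_{\rm gen}$ and in (6), we may thus assume $\Lambda\le\log^2n$ and $\|\Delta\|_F\le\delta$. On $[1/2,\infty)$, moving the argument of $h$ by $\delta$ then changes $h$ by at most a factor of two.

*Step 2: the entries of $G$.* Lemma 6 gives $\|G-g(H)\|_F\le8T^2\Lambda\delta$, so $G_{ww}\asymp T^2$. Next,
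$$U^2/4\le G_{vv}\le4U^2+CT^2\|\Delta\|^2.\tag{14}$$
The lower bound follows from $A_X\preceq(\kappa+\delta)I$. For the upper bound, let $(\lambda_i,e_i)$ be the eigenpairs of $A_X$. By Weyl's inequality, each $\lambda_i$ is either at least $\kappa-\delta$ or at most $\kappa-c$. Since $\sum_i(\lambda_i-\kappa)^2(e_i^\top v)^2=\|\Delta v\|^2$, the second group carries weight at most $C\|\Delta\|^2$ in $v$. This proves (14).

As $G$ commutes with $A_X$, we have $GH-HG=\Delta G-G\Delta$. Take the $(v,w)$ entry and replace $G$ by $g(H)$ on the right. This yields
$$(\kappa-1)G_{vw}=-(T^2-U^2)\Delta_{vw}+\mathcal E,\qquad|\mathcal E|\le16\,T^2\,\frac{\log^4n}n.\tag{15}$$

*Step 3: negative contributions.* If (13) is negative, then $G_{vw}$ and $\Delta_{vw}$ have the same sign. By (15), $(\kappa-1)|G_{vw}|\le|\mathcal E|$, and by (14), $|\rho|\le C(1\wedge K\log^4n/n)$. By (5), the negative part of (13) has expectation at most
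$$C\delta\,r(n/\log^4n)=o\big(n^{-1/2}r(\sqrt n)\big).$$

*Step 4: positive contributions.* Since $\mathbb Ex_v^2x_w^2>0$, the central limit theorem shows that the event
$$\{|\Delta_{vw}|\ge cn^{-1/2},\ \|\Delta\|_F\le Cn^{-1/2}\}$$
has probability bounded below. It is independent of $S$. On this event, if $K\ge2$, then (14) and (15) show that (13) is positive and
$$|\rho|\ge\frac{cT^2n^{-1/2}}{T(U+Tn^{-1/2})}\ge c\Big(1\wedge\frac K{\sqrt n}\Big).$$
By (6), this contributes at least $cn^{-1/2}r(\sqrt n)$, which dominates the errors of Steps 1 and 3. ∎

## D Proof for the Discretized SDE

**Proof of Theorem 3(ii).** Put
$$\ell(\lambda)=-\eta^{-1}\log(1-\eta\lambda),\qquad\tilde g(\lambda)=2\int_0^\infty e^{-2\lambda\eta\lfloor s/\eta\rfloor}\,\mathrm dS_s .$$
The stationary characteristic function is $\exp(-\eta\sum_{j\ge0}\|(I-\eta A)^ju\|^\alpha)$. By (2), the stationary law is the mixture of the laws $\mathcal N(0,\tilde g(\ell(A)))$.

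The function $\tilde g$ is decreasing and log-convex, and $g(\lambda)\le\tilde g(\lambda)\le e^{2\eta\lambda}g(\lambda)$. The estimates for $T$ and $K$ in Lemma 5 therefore hold for $\tilde g$, and the estimate for $D$ follows from log-convexity as before. Apply them on $[\ell(1),\ell(\kappa)]$, where $\gamma=\alpha\kappa_\eta/(\kappa_\eta-1)$. Since $\ell$ is increasing and Lipschitz on $[1,\kappa]$, (5) and (6) hold for $\tilde g\circ\ell$ with this exponent.

The proof of Theorem 1 evaluates $g$ only on $[1,\kappa]$. It uses only (5), (6), the monotonicity of $g$, and the bound $g(\kappa)\ge c$ on $\{S_1\ge1\}$. All of these hold for $\tilde g\circ\ell$. Finally, $\kappa_\eta>\kappa$ because $\ell$ is strictly convex and $\ell(0)=0$. ∎

## E Proofs for Multiplicative Stability

In this section, constants may also depend on $d$, $R$ and $H$. For $\alpha<2$, the law $\pi_A$ is symmetric $\alpha$-stable. Its Lévy measure is the integral over $s$ of the images under $e^{-sA}$ of the Lévy measure $c_{d,\alpha}\|z\|^{-d-\alpha}\mathrm dz$ of the noise [12]. It therefore has density
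$$\nu_A(z)=c_{d,\alpha}\int_0^\infty J_A(s,z)\,\mathrm ds,\qquad J_A(s,z)=e^{s\operatorname{tr}A}\|e^{sA}z\|^{-d-\alpha}.$$

**Lemma 8.** *Consider two symmetric $\alpha$-stable laws, $\alpha<2$, with probability densities $\varphi_0,\varphi_1$ and homogeneous Lévy densities $\nu_0,\nu_1$.*

*(a) Suppose that $0<c_0\le\nu_i\le C_0$ and $|\nu_0-\nu_1|\le\delta$ on the unit sphere. Then $|\log(\varphi_0/\varphi_1)|\le C\delta$, where $C$ depends only on $d,\alpha,c_0,C_0$.*

*(b) If $\varphi_0\le e^\varepsilon\varphi_1$, then $\nu_0\le e^\varepsilon\nu_1$ almost everywhere.*

*Proof.* (a) Put $\varrho(z)=(1+\|z\|)^{-d-\alpha}$. The isotropic stable density $q_d$ satisfies $q_d\asymp\varrho$ [20]. Its Gaussian mixture representation gives $\nabla q_d(z)=-2\pi z\,q_{d+2}(\|z\|)$, where $q_{d+2}$ is read as a radial function. Differentiating again gives $\|\nabla^2q_d\|\le Cq_d$.

Let $\varphi_s$ correspond to $\nu_s=(1-s)\nu_0+s\nu_1$. Let $q^-$ and $q^+$ correspond to the Lévy densities $c_0\|z\|^{-d-\alpha}$ and $C_0\|z\|^{-d-\alpha}$. Splitting Lévy measures gives
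$$\varphi_s=q^-*\mu_s,\qquad q^+=\varphi_s*\mu'_s .$$
The laws $\mu_s,\mu'_s$ have characteristic exponents at most $C\|u\|^\alpha$, so each gives mass at least $1/2$ to one fixed ball.

The first identity gives $\varphi_s\ge c\varrho$, $\|\nabla^2\varphi_s\|\le C\varphi_s$, and $\varphi_s(z+y)\asymp\varphi_s(z)$ for bounded $y$. The second then gives $\varphi_s\le C\varrho$. By Fourier inversion,
$$\partial_s\varphi_s(z)=\frac12\int\big[\varphi_s(z+y)+\varphi_s(z-y)-2\varphi_s(z)\big](\nu_1-\nu_0)(y)\,\mathrm dy .$$
By the Hessian bound, the region $\|y\|\le1$ contributes at most $C\delta\varrho(z)$ in absolute value. The rest contributes at most $C\delta(\varrho+\varrho*\varrho)(z)\le C\delta\varrho(z)$. Hence $|\partial_s\log\varphi_s|\le C\delta$, and we integrate over $s\in[0,1]$.

(b) Let $Y$ be a Lévy process with Lévy measure $\nu$. Then $t^{-1}\mathbb E\psi(Y_t)\to\int\psi\,\mathrm d\nu$ as $t\downarrow0$, for every bounded continuous $\psi$ vanishing near the origin [11, Corollary 8.9]. In the symmetric stable case, $Y_t$ has the law of $t^{1/\alpha}Y_1$. The assumed inequality therefore passes to the limit for every such $\psi\ge0$. ∎

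**Proof of Theorem 4.** Write $A=A_{X_n}$, and let $B$ be the drift matrix of a neighbor. Fix a small $\delta>0$, on which constants may depend, and take $n$ large. Let $v,w$ be unit eigenvectors of $A$ for its largest and smallest eigenvalues, $\kappa_n\to\kappa$ and $\lambda_n\to1$.

*Step 1: the upper bound in (i).* The spectra of $A$ and $B$ lie in $[1-\delta,\kappa+\delta]$. On the unit sphere,
$$e^{-Cs}\le J_A,J_B\le e^{-s(\alpha-\tau-\delta)}.$$
Thus $\nu_A,\nu_B$ are continuous and bounded above and below there. Duhamel's formula gives $\|e^{sA}-e^{sB}\|\le Cse^{s(\kappa+\delta)}/n$, and hence
$$|\log(J_A/J_B)|\le Cse^{s(\kappa-1+2\delta)}/n .$$
For $0<q\le1$ we have $|J_A-J_B|\le(J_A\vee J_B)\,|\log(J_A/J_B)|^q$. If $q<\zeta$ and $\delta$ is small enough, integrating over $s$ gives $|\nu_A-\nu_B|\le Cn^{-q}$ on the sphere. By Lemma 8(a), $\varepsilon_n\le Cn^{-q}$.

*Step 2: the bound $\varepsilon_n\ge c/n$.* Some data point satisfies $(w^\top x_i)^2\ge\lambda_n$. Replace it by zero, so that $B_{ww}\le\lambda_n(1-1/n)$. By Jensen's inequality, $\|e^{-sB}w\|\ge e^{-sB_{ww}}$. By (3), the two characteristic functions differ at $w$ by at least $c/n$. Their difference is at most twice the total variation distance, and hence at most $2\varepsilon_n$.

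*Step 3: a neighbor that turns $w$.* Now replace $x_1$ by $R(v\pm w)/\sqrt2$. One of the two signs gives $|(B-A)_{vw}|\ge R^2/(2n)$. We use this neighbor for the rest of the proof.

Let $\Pi$ be the spectral projection of $B$ onto $[\kappa-\delta,\infty)$. Since $\|(B-\kappa_nI)v\|\le C/n$, we have $\|(I-\Pi)v\|\le C/n$. Also $\|(B-\lambda_nI)w\|\le C/n$. Therefore
$$\frac{R^2}{2n}\le|v^\top(B-\lambda_nI)w|\le C\|\Pi w\|+\frac C{n^2},\qquad\text{so}\qquad\|\Pi w\|\ge\frac cn.\tag{16}$$

*Step 4: the lower bound in (i) when $\zeta<1$.* We have $J_A(s,w)=e^{-a_ns}$, where $a_n=(d+\alpha)\lambda_n-\operatorname{tr}A\to\alpha-\tau$. For all $s$, $J_B(s,w)\le e^{-(a_n-C/n)s}$. By (16),
$$\|e^{sB}w\|\ge\frac cn\,e^{(\kappa-\delta)s}\ge2e^{\lambda_ns}\qquad\text{for }s\ge s_n:=\frac{\log n}{\kappa-1-2\delta}.$$
For these $s$, the bound on $J_B(s,w)$ improves by a factor of at least two. Integrating over $s$ gives
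$$\nu_A(w)-\nu_B(w)\ge ce^{-a_ns_n}-C/n .$$
By Lemma 8(b) and the continuity and boundedness from Step 1, $\varepsilon_n\ge cn^{-a_n/(\kappa-1-2\delta)}$ when $\delta$ is small. As $\delta$ is arbitrary, $\varepsilon_n\ge n^{-\zeta-o(1)}$. Together with Steps 1 and 2, this proves (i).

*Step 5: proof of (ii).* If $\alpha<\tau$, then $a_n<0$. By Fatou's lemma, $\nu_A(z)\to\infty$ as $z\to w$. On the other hand, (16) shows that, for $z$ in a neighborhood of $w$,
$$J_B(s,z)\le C_n\exp\big(s[\operatorname{tr}B-(d+\alpha)(\kappa-\delta)]\big).$$
This is integrable for small $\delta$, since $\operatorname{tr}H\le d\kappa$. Thus $\nu_A/\nu_B$ is essentially unbounded, and Lemma 8(b) gives $\varepsilon_n=\infty$.

If $\alpha=2$, the two outputs are centered Gaussians with distinct covariances $A^{-1}$ and $B^{-1}$. Their log-likelihood ratio is unbounded, so again $\varepsilon_n=\infty$. ∎
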